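# Sparsity and Rank Add Up: An Exact Law for Sparse plus Low-Rank Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse plus low-rank compression replaces a weight matrix by a pruned matrix plus a correction of rank $r$. Optimizing the two parts jointly works far better than fitting them in turn, but convergence guarantees do not say how good the result is. We determine the optimal layer-wise error to first order in the rank, for Gaussian weights, a diagonal Hessian, N:M or unstructured sparsity, and any $r=o(n)$. Among decompositions whose low-rank part satisfies a mild non-spikiness condition, the gains of sparsity and rank add: rank $r$ removes as much error from the pruned layer as a rank-$r$ SVD captures from the entire dense layer. One SVD and two pruning passes attain this optimum. For 2:4 sparsity and an identity Hessian, an SVD of the pruning residual obtains $13.2\%$ of the optimal gain, and full optimization on the magnitude mask obtains $26.5\%$. Suitably initialized alternating minimization and 3-block ADMM approach $100\%$ geometrically. Consequently, on a square layer less than $84\%$ sparse, trading nonzeros for rank lowers the error even though the weights contain no low-rank structure.

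## 1 Introduction

One-shot compression of large language models (LLMs) often approximates each weight matrix by $\mathbf S+\mathbf L$, with $\mathbf S$ sparse and $\mathbf L$ of low rank. EoRA (Liu et al., 2024) prunes first and fits $\mathbf L$ to the residual. OATS (Zhang and Papyan, 2024) and HASSLE-free (Makni et al., 2025) alternate between the components. 3BASiL (Makni, Meng and Mazumder, 2026) couples them through a 3-block ADMM.

The choice of method matters. For Llama3-8B with 2:4 sparsity, the 3BASiL paper reports a C4 perplexity of 19.62 after pruning with ALPS. Adding rank 64 lowers it to 18.69 with EoRA and to 15.76 with 3BASiL. The accompanying theorem shows that the ADMM iterates have a limit, but does not bound its loss. Three questions remain. What is the optimal loss? Do these algorithms reach it? When is a parameter better spent on rank than on a nonzero?

**Contributions** We answer these questions for Gaussian weights, to first order in the rank.

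- We prove that the gains of sparsity and rank add, and give a closed-form algorithm attaining their sum (Theorem 1). The matching converse is global over all masks and all non-spiky low-rank components. Without the latter restriction it holds up to a logarithmic factor (Theorem 2).
- We compute the gains of sequential fitting, fixed-mask fitting and alternating minimization. We also show that the 3BASiL updates approach the optimal value (Theorem 3).
- We derive a sharp threshold for trading nonzeros against rank, and an additive guarantee for every weight matrix after a random rotation (Section 4).

## 2 Optimal sparse plus low-rank decomposition via one SVD

### 2.1 Problem formulation

Let $\widehat{\mathbf W}\in\mathbb R^{n\times m}$ be the dense weights, $\mathbf X$ the calibration activations, and $\mathbf H=\mathbf X^\top\mathbf X+\lambda\mathbf I$. The layer-wise problem is to minimize

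$$\mathcal E(\mathbf S,\mathbf L)=\|\mathbf H^{1/2}(\widehat{\mathbf W}-\mathbf S-\mathbf L)\|^2\qquad\text{over }\ \mathbf S\in\mathcal S,\quad \operatorname{rank}(\mathbf L)\le r .$$

Here $\|\cdot\|$ is the Frobenius norm. We write $P_{\mathcal S}$ for magnitude pruning and $P_r$ for the best rank-$r$ approximation. The two low-rank factors have $d=r(n+m)$ entries. We let $n\to\infty$ under the following assumptions.

- **(A1)** The entries of $\widehat{\mathbf W}$ are independent $\mathcal N(0,1)$, $n/m\to\gamma\in(0,\infty)$, and $1\le r=o(n)$.
- **(A2)** $\mathbf H=\operatorname{diag}(h_i)$ with $h_i\in[h_-,1]$ for a fixed $h_->0$. The empirical law of the $h_i$ converges to a law $\nu$ whose support contains $1$.
- **(A3)** Either $\mathcal S$ allows $N$ nonzeros in each group of $M$ consecutive entries of a column, with $1\le N<M$ fixed and $M\mid n$, or it allows $k$ nonzeros in total, with $k/nm\to\alpha\in(0,1)$.

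A diagonal Hessian gives the objective that OATS minimizes (Makni et al., 2025). Put $\mathbf A=\mathbf H^{1/2}\widehat{\mathbf W}$ and

$$\mathcal E_0=\min_{\mathbf S\in\mathcal S}\mathcal E(\mathbf S,\mathbf 0),\qquad \mathcal G=\|P_r(\mathbf A)\|^2 .$$

Thus $\mathcal E_0$ is the loss of pruning alone, and $\mathcal G$ is the energy that rank $r$ alone captures from the dense layer. For $\mathbf H=\mathbf I$, we have $\mathcal G=(1+o_P(1))\,r(\sqrt n+\sqrt m)^2$.

Call $\mathbf L$ **spread** if the $d$ largest squared entries of $\mathbf H^{1/2}\mathbf L$ sum to at most $\eta\|\mathbf H^{1/2}\mathbf L\|^2$, where $\eta=1/\log^2(n/r)$. This does not restrict the size or condition number of $\mathbf L$. It holds whenever the largest entry is at most $c\sqrt{n/r}/\log(n/r)$ times the root-mean-square entry, for a small constant $c$.

### 2.2 An amplified SVD for layer-wise reconstruction

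**Residual step** For N:M sparsity, let $\mathbf R=\mathbf A-P_{\mathcal S}(\mathbf A)$. For unstructured sparsity, let $R_{ij}=A_{ij}\mathbf 1\{A_{ij}^2\le\tau_0\}$, where $\tau_0$ solves $\int\mathbb P(hg^2>\tau_0)\,d\nu(h)=\alpha$ for $g\sim\mathcal N(0,1)$. Set

$$\delta_i=\mathbb E R_{ij}^2/h_i,\qquad \boldsymbol\Delta=\operatorname{diag}(\delta_i),\qquad \mathbf B=\boldsymbol\Delta^{-1/2}\mathbf R .$$

The number $\delta_i$ is the fraction of energy pruned from row $i$, and it is bounded away from zero. When $\mathbf H=\mathbf I$, we write $\delta$ for the common value.

**Subspace step** Let $\mathbf U_K$ hold the top $K=\lceil(n^3r)^{1/4}\rceil$ left singular vectors of $\mathbf B$. Draw a standard Gaussian $\boldsymbol\Omega\in\mathbb R^{K\times r}$. Let $\boldsymbol\Pi$ be the orthogonal projector onto the range of $\mathbf U_K\boldsymbol\Omega$. The randomization makes the output spread.

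**Amplification step** Output

$$\mathbf L^\star=(\mathbf H\boldsymbol\Delta)^{-1/2}\boldsymbol\Pi\mathbf B,\qquad \mathbf S^\star=\mathbf H^{-1/2}P_{\mathcal S}(\mathbf A-\mathbf H^{1/2}\mathbf L^\star).$$

For $\mathbf H=\mathbf I$, this multiplies a low-rank fit of the residual by $1/\delta$ and prunes again.

The intuition is as follows. A small shift $\mathbf L$ earns the linear term $2\langle\mathbf R,\mathbf L\rangle$. With a fixed mask it costs about $p\|\mathbf L\|^2$, where $p$ is the fraction of entries pruned. If the mask can change, nearly tied entries exchange roles and the cost falls to $\delta\|\mathbf L\|^2$. The entries of $\mathbf R$ also have variance $\delta$, so $\delta$ cancels from the optimal gain.

**Computational complexity** The method uses one SVD and two pruning passes, for a total cost of $O(n^3)$.

### 2.3 Global optimality

The quadratic approximation above must hold for corrections that depend on all the weights. Large corrections, for which it fails, must also be ruled out. Appendix A does both.

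**Theorem 1 (additive law).** *Under (A1)–(A3),*

$$\inf_{\mathbf S\in\mathcal S,\ \operatorname{rank}(\mathbf L)\le r,\ \mathbf L\text{ spread}}\mathcal E(\mathbf S,\mathbf L)=\mathcal E_0-(1+o_P(1))\,\mathcal G .$$

*Moreover, $\mathbf L^\star$ is spread with probability tending to one, and $\mathcal E(\mathbf S^\star,\mathbf L^\star)=\mathcal E_0-(1+o_P(1))\mathcal G$.*

The value of rank therefore depends on neither the sparsity level nor the pattern. The next result needs no spread condition (Appendix B).

**Theorem 2.** *Assume (A1)–(A3).*

*(a) For every $n$ and every fixed finite set $\mathcal C$ of matrices, of any rank,*

$$\mathbb E\Big[\mathcal E_0-\min_{\mathbf S\in\mathcal S,\,\mathbf L\in\mathcal C}\mathcal E(\mathbf S,\mathbf L)\Big]\le2\log|\mathcal C| .$$

*(b) There is a constant $C$ such that, with probability tending to one, all $\mathbf S\in\mathcal S$ and all $\mathbf L$ of rank at most $r$ satisfy $\mathcal E(\mathbf S,\mathbf L)\ge\mathcal E_0-C\,\mathcal G\log(n/r)$.*

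By (a), factors stored with $b$ bits per entry gain at most $(2\log2)\,bd$ in expectation. Since $\mathcal G$ has order $d$, no fixed-precision correction improves on our gain by more than a constant factor.

## 3 Optimality of alternating minimization and ADMM

In this section $\mathbf H=\mathbf I$, the pattern is N:M, and $p=1-N/M$. The **efficiency** of a decomposition is $(\mathcal E_0-\mathcal E(\mathbf S,\mathbf L))/\mathcal G$. Both iterations below start from the unamplified fit $\mathbf L^{(0)}=\boldsymbol\Pi\mathbf R$.

Alternating minimization sets $\mathbf S^{(t)}=P_{\mathcal S}(\widehat{\mathbf W}-\mathbf L^{(t-1)})$ and $\mathbf L^{(t)}=P_r(\widehat{\mathbf W}-\mathbf S^{(t)})$. The 3BASiL updates, with penalty $\rho=1$ and every low-rank candidate accepted, are

$$\begin{aligned}
\mathbf S^{(t+1)}&=\tfrac12(\widehat{\mathbf W}-\mathbf L^{(t)}-\mathbf V^{(t)}+\mathbf D^{(t)}),&\mathbf L^{(t+1)}&=P_r(\widehat{\mathbf W}-\mathbf S^{(t+1)}),\\
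\mathbf D^{(t+1)}&=P_{\mathcal S}(\mathbf S^{(t+1)}+\mathbf V^{(t)}),&\mathbf V^{(t+1)}&=\mathbf V^{(t)}+\mathbf S^{(t+1)}-\mathbf D^{(t+1)}.
\end{aligned}\tag{1}$$

We take $\mathbf D^{(0)}=P_{\mathcal S}(\widehat{\mathbf W})$ and $\mathbf V^{(0)}=\mathbf R$.

**Theorem 3.** *Assume (A1) and fix $t\ge1$. Up to $o_P(1)$:*

*(a) The sequential fit $(P_{\mathcal S}(\widehat{\mathbf W}),P_r(\mathbf R))$ has efficiency $\delta$.*

*(b) The best decomposition with spread $\mathbf L$ and with $\mathbf S$ on the support of $P_{\mathcal S}(\widehat{\mathbf W})$ has efficiency $\delta/p$.*

*(c) For alternating minimization, $(\mathbf S^{(t)},\mathbf L^{(t-1)})$ has efficiency $1-(1-\delta)^{2t}$.*

*(d) If $\delta\le1/2$, the pair $(\mathbf D^{(t)},\mathbf L^{(t)})$ from (1) has efficiency at least $1-(1-\delta/2)^{2t}$.*

Appendix C gives the proof and shows that $\delta=\frac12-\frac{2}{\sqrt3\,\pi}$ for 2:4 sparsity.

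| Method, 2:4 sparsity | Limiting efficiency |
|---|---|
| Prune, then take an SVD of the residual | 0.132 |
| Optimize everything except the mask | 0.265 |
| Alternating minimization, 17 steps | above 0.99 |
| 3-block ADMM, 34 steps | above 0.99 |
| Amplified SVD | 1 |

Joint optimization thus multiplies the gain by about $7.55$. Most of the improvement comes from changing the mask.

## 4 Consequences for compression

The three results below are proved in Appendix D.

**Allocating a parameter budget** Theorem 1 gives the value of a low-rank parameter, which we can compare with that of a nonzero.

**Corollary 4.** *Assume (A1), $\mathbf H=\mathbf I$, and unstructured sparsity with $k/nm\to\alpha\in(0,1)$. Replacing $k$ nonzeros by $k-d$ nonzeros and a spread component of rank $r$ changes the optimal loss by*

$$d\left(\tau_0-\frac{(1+\sqrt\gamma)^2}{1+\gamma}+o_P(1)\right).$$

For square layers, the trade helps when $\alpha>\mathbb P(g^2>2)\approx0.157$ and hurts below that density. At $50\%$ sparsity, a low-rank parameter removes $2$ units of error and a marginal nonzero removes $0.455$.

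**Arbitrary weight matrices** After a random rotation, an additive gain holds with no distributional assumption.

**Corollary 5.** *Let $\mathcal S$ be N:M, let $\mathbf O$ be a uniformly random $n\times n$ orthogonal matrix, and let $r=o(n)$. For every $m$ and every $\mathbf W\in\mathbb R^{n\times m}$, a randomized algorithm finds $\mathbf S\in\mathcal S$ and $\mathbf L$ of rank at most $r$ with*

$$\mathbb E\|\mathbf O\mathbf W-\mathbf S-\mathbf L\|^2\le\Big(\delta-(1-o(1))\frac rn\Big)\|\mathbf W\|^2,$$

*where the $o(1)$ does not depend on $\mathbf W$. It uses one projection and two pruning passes.*

The usual guarantee for sequential fitting is the product $\delta(1-r/n)\|\mathbf W\|^2$.

**Correlated activations** A few dominant activation directions can be absorbed at no first-order cost.

**Corollary 6.** *Under (A1)–(A3), replace the Hessian in the loss by $\mathbf H+\mathbf C$, where $\mathbf C\succeq0$ has rank $o(r)$ and arbitrary norm. Keep $\mathcal E_0$, $\mathcal G$ and the spread condition as defined from $\mathbf H$. Then every spread decomposition has loss at least $\mathcal E_0-(1+o_P(1))\mathcal G$. An explicit decomposition of rank at most $r$, not necessarily spread, has loss at most $\mathcal E_0-(1-o_P(1))\mathcal G$.*

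## 5 Related Work

**Sparse plus low-rank compression** The objective and the updates (1) come from Makni et al. (2025) and Makni, Meng and Mazumder (2026). The latter prove convergence of the iterates under a growing penalty and an acceptance rule, for arbitrary weights and Hessians. We assume more about the data and identify the loss attained. L. Zhang et al. (2026) compute the Gaussian pruning error and bound the benefit of a residual SVD. Koyuncu (2026) analyzes magnitude pruning in random networks. Zhang and Saab (2026) study near-optimal low-rank corrections for quantization. We know of no earlier determination of the joint sparse plus low-rank optimum.

**Robust PCA** Candès et al. (2011) recover planted sparse and low-rank components, and Bertsimas et al. (2023) give relaxations and exact methods for a regularized decomposition problem. Our weights have no planted components. The spread condition is a relaxed, scale-invariant form of the non-spikiness condition of Agarwal et al. (2012).

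**Trimming and degrees of freedom** The one-parameter calculation behind the additive law is classical. At the Gaussian, the variance and the mean slope of a trimmed residual both equal $\delta$, which is why least trimmed squares has low statistical efficiency (Rousseeuw and Leroy, 1987). Their ratio is the in-sample gain per parameter in Takeuchi's (1976) criterion. The effect of changing the mask corresponds to the search degrees of freedom of Tibshirani (2015). Our contribution is to make this local calculation uniform and global over a non-convex set of growing dimension. The Gaussian sketch follows Halko et al. (2011).

## 6 Conclusion and limitations

In the Gaussian model, joint optimization makes rank as valuable on a pruned layer as on a dense one. Alternating minimization and ADMM build up a factor of $1/\delta$ over many iterations, and the amplified SVD applies it at once.

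The sharp converse covers spread components only. For unrestricted real factors we lose a factor of order $\log(n/r)$, and we do not know the exact constant. The law is first order in $r/n$, and higher-order terms may matter at practical ranks. We do not determine the optimum for general dense Hessians, and we report no experiments on trained models.

# Appendix

## A Proof of Theorem 1

We absorb $\mathbf H^{1/2}$ into $\mathbf S$ and $\mathbf L$, which preserves supports and ranks. Define

$$\Phi(\mathbf Z)=\min_{\mathbf S\in\mathcal S}\|\mathbf Z-\mathbf S\|^2,\qquad \Gamma(\mathbf L)=\Phi(\mathbf A)-\Phi(\mathbf A-\mathbf L),$$

$$Q(\mathbf L)=2\langle\mathbf R,\mathbf L\rangle-\|\boldsymbol\Delta^{1/2}\mathbf L\|^2,\qquad\psi(\mathbf L)=\sum_{ij}\min(L_{ij}^2,1).$$

Thus $\Gamma(\mathbf L)$ is the gain of $\mathbf L$ with its best sparse component.

The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $|\cdot|$ is Euclidean. We write $[\mathbf Z]_\theta$ for entrywise clipping to $[-\theta,\theta]$. The set $\mathcal B(q,s)$ consists of the matrices of rank at most $qr$ and norm at most $s\sqrt d$. Constants $c,C>0$ may depend on the model and on $q,s$, but not on $n$, $r$, or the small parameters $\theta,\zeta,\varepsilon$. "Whp" means with probability tending to one.

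A sequence of random matrices $\mathbf L$, which may depend on $\mathbf A$, is **flat** if it lies in some fixed $\mathcal B(q,s)$ whp and

$$\sum_{ij}L_{ij}^2\mathbf 1\{|L_{ij}|>\theta\}=o_P(d)\quad\text{for every }\theta>0 .$$

Fixed linear combinations of flat sequences are flat. The displayed condition holds if the $d$ largest squared entries sum to $o_P(d)$, because all other entries are then uniformly $o_P(1)$.

The proof rests on three lemmas.

**Lemma A.1 (localization).** *Whp, every $\mathbf L$ of rank at most $r$ satisfies*

$$\Gamma(\mathbf L)\le-c\,\psi(\mathbf L)+Cd\log\big(2+\min(\|\mathbf L\|^2,nm)/d\big).$$

**Lemma A.2 (expansion).** *Let $\mathbf L$ be flat. For each small fixed $\theta>0$,*

$$\sup_{\mathbf Z\in\mathcal B(1,1)}\big|(\Gamma-Q)(\mathbf L+[\mathbf Z]_\theta)\big|\le X_\theta+o_P(d),$$

*where $X_\theta\ge0$ and $\mathbb EX_\theta\le C\theta^{1/8}d$. In particular, $\Gamma(\mathbf L)=Q(\mathbf L)+o_P(d)$.*

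**Lemma A.3 (spectrum).** *(i) There is $\varsigma>0$ such that, for any $K=o(n)$, the top $K$ singular values of $\mathbf A$ and of $\mathbf B$ are all $(\varsigma+o_P(1))\sqrt m$.*

*(ii) If the subspace step uses any $K$ with $r\le K\le\min(n,m)$, the $d$ largest squared entries of $\boldsymbol\Pi\mathbf B$ sum to $O_P(d^{3/2}/K)$.*

We first deduce the theorem. By Lemma A.3(i), each of $\mathcal G$, $r\sigma_1(\mathbf B)^2$ and $r\sigma_K(\mathbf B)^2$ equals $(\varsigma^2+o_P(1))rm$, which has order $d$.

*Achievability.* In the present coordinates, $\mathbf L^\star=\boldsymbol\Delta^{-1/2}\boldsymbol\Pi\mathbf B$. Hence

$$Q(\mathbf L^\star)=\|\boldsymbol\Pi\mathbf B\|^2\in[\,r\sigma_K(\mathbf B)^2,\ r\sigma_1(\mathbf B)^2\,].$$

Our choice of $K$ gives $\sqrt d/K=O((r/n)^{1/4})=o(\eta)$. By Lemma A.3(ii), $\mathbf L^\star$ is flat, and it is spread whp. Lemma A.2 gives $\Gamma(\mathbf L^\star)=(1+o_P(1))\mathcal G$.

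*Converse.* Let $\mathbf L$ be spread, of rank at most $r$, with $\|\mathbf L\|^2=s^2d$. The entries outside its largest $d$ have squares at most $\eta s^2$, and these squares sum to at least $(1-\eta)s^2d$. Therefore

$$\psi(\mathbf L)\ge(1-\eta)\,d\min(s^2,1/\eta).$$

Lemma A.1 now bounds $\Gamma(\mathbf L)/d$ by $-cs^2+C\log(2+s^2)$ when $s^2\le1/\eta$. Otherwise it gives the bound $-c\log^2(n/r)+C\log(2+n/r)$. So there is a constant $s_0$ such that, whp, every spread $\mathbf L$ with $\Gamma(\mathbf L)\ge0$ lies in $\mathcal B(1,s_0)$.

Choose a spread $\mathbf L$ whose gain is nonnegative and within $1$ of the supremum. It is flat, so

$$\Gamma(\mathbf L)=2\langle\mathbf B,\boldsymbol\Delta^{1/2}\mathbf L\rangle-\|\boldsymbol\Delta^{1/2}\mathbf L\|^2+o_P(d)\le r\sigma_1(\mathbf B)^2+o_P(d).\qquad\blacksquare$$

### A.1 Preliminaries

**Independent blocks** For N:M sparsity, the blocks are the groups, and $\varphi_\tau(y)$ is the sum of the $M-N$ smallest squared coordinates of $y$. Here $\tau$ is a dummy parameter, and we set $\tau_0=1$. For unstructured sparsity, the blocks are single entries and $\varphi_\tau(y)=\min(y^2,\tau)$. Let $\Phi_\tau(\mathbf Z)=\sum_b\varphi_\tau(Z_b)$, and define $\Gamma_\tau$ from $\Phi_\tau$ as above.

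For N:M sparsity, $\Gamma_\tau=\Gamma$. For unstructured sparsity, $\Phi(\mathbf Z)=\max_{\tau\ge0}(\Phi_\tau(\mathbf Z)-\tau k)$, and the maximum is attained at the $k$-th largest squared entry $\tau(\mathbf Z)$. Hence

$$\Gamma_{\tau(\mathbf A-\mathbf L)}(\mathbf L)\le\Gamma(\mathbf L)\le\Gamma_{\tau(\mathbf A)}(\mathbf L).\tag{2}$$

The empirical law of the $A_{ij}^2$ converges to a law whose distribution function is continuous and strictly increasing on $[0,\infty)$. A perturbation of norm at most $s\sqrt d$ moves only $o(nm)$ entries by any fixed amount. Thus $\tau(\mathbf A-\mathbf L)\to\tau_0$ in probability, uniformly over $\|\mathbf L\|\le s\sqrt d$.

Both $\Phi$ and $\varphi_\tau$ have the form $f(y)=\min_P(|y_P|^2+c_P)$, where $P$ ranges over the allowed pruned sets. This has three consequences.

- Both $f$ and $|y|^2-f(y)$ are even in each coordinate and nondecreasing in its absolute value.
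- The function $|y|^2-f(y)$ is convex.
- We have $|f(y)-f(y')|\le(|y|+|y'|)|y-y'|$, and $\nabla f(y)=2y_P$ almost everywhere, with $P$ the minimizer.

Define the set $T_\theta$ of near ties as follows. For N:M sparsity, $a\in T_\theta$ if two coordinates have absolute values within $2\theta$. For unstructured sparsity, $a\in T_\theta$ if $\big||a|-\sqrt{\tau_0}\big|\le\theta(1+\tau_0^{-1/2})$. Then $\mathbb P(A_b\in T_\theta)\le C\theta$. For $a\notin T_\theta$, the pruned set of $a-x$ is the same for all $\|x\|_\infty\le\theta$ and $|\tau-\tau_0|\le\theta$.

**Lemma A.4 (exponential moments).** *For deterministic $\mathbf L$ and $\tau\in[\tau_0/2,2\tau_0]$,*

$$\mathbb Ee^{\Gamma(\mathbf L)/2}\le1,\qquad\mathbb Ee^{\Gamma_\tau(\mathbf L)/4}\le e^{-c\psi(\mathbf L)} .$$

*Proof.* Call a nonnegative function *peaked* if it is even in each coordinate and nonincreasing in its absolute value. Convolution preserves this property (compare Anderson, 1955). In one dimension, write both functions as mixtures of indicators of centered intervals. In general, apply this to one coordinate and integrate over the others.

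Let $f$ be $\Phi$ or $\varphi_\tau$, let $a$ be $\mathbf A$ or one of its blocks, and let $0<\kappa\le1/2$. The density of $a$ times $e^{\kappa f}$ is proportional to

$$\exp\Big(-\kappa(|y|^2-f(y))-\sum_i\big(\tfrac1{2h_i}-\kappa\big)y_i^2\Big),$$

where $h_i\le1$ is the variance of coordinate $i$. This function is peaked, and so is $e^{-\kappa f}$. Their convolution $\ell\mapsto\mathbb Ee^{\kappa(f(a)-f(a-\ell))}$ is therefore peaked, and it equals $1$ at $\ell=0$. This proves the first claim.

For the second, consider one block and put $t_0=\sqrt{\tau_0}/5$. By peakedness we may replace $\ell$ by $te_i$, where $i$ indexes its largest coordinate in absolute value and $t=\min(\|\ell\|_\infty,t_0)$. With $X=\varphi_\tau(a)-\varphi_\tau(a-te_i)$,

$$\mathbb Ee^{X/4}=\tfrac12(1+\mathbb Ee^{X/2})-\tfrac12\mathbb E(e^{X/4}-1)^2\le1-\tfrac12\mathbb E(e^{X/4}-1)^2 .$$

With probability at least $c$, we have $a_i\in[-2t_0,-t_0]$ and $|a_j|>3t_0$ for all $j\ne i$. Coordinate $i$ is then pruned both before and after the shift, so $X\le-2t_0t$. Thus $\mathbb Ee^{X/4}\le1-ct^2$. Since $t^2\ge c\,\psi(\ell)$, multiplying over the blocks finishes the proof. ∎

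**Lemma A.5 (contraction).** *Let $I\subset[\tau_0-1,\tau_0+1]$ be an interval containing $\tau_0$. For each block, let $f_b(\ell,z,\tau)$ be a random function determined by $A_b$. Suppose it vanishes at $(0,0,\tau_0)$ and is $\Lambda_b$-Lipschitz, where $\Lambda_b$ is determined by $A_b$ and $\mathbb E\Lambda_b^4\le\beta^4$. Then*

$$\mathbb E\sup_{\mathbf L,\mathbf Z\in\mathcal B(q,s),\ \tau\in I}\Big|\sum_b(f_b-\mathbb Ef_b)(L_b,Z_b,\tau)\Big|\le C\beta d .$$

*Proof.* The process vanishes at one index, so it suffices to bound the two one-sided suprema. Symmetrize, condition on $\mathbf A$, and apply the inequality of Maurer (2016). It states that if $|u_b(x)-u_b(x')|\le|v_b(x)-v_b(x')|$ for scalar functions $u_b$ and vector functions $v_b$, then

$$\mathbb E\sup_x\sum_b\epsilon_bu_b(x)\le\sqrt2\,\mathbb E\sup_x\sum_{b,j}\epsilon_{bj}v_b(x)_j$$

for independent random signs. With $v_b=\Lambda_b\,(L_b,Z_b,\tau-\tau_0)$, we obtain the bound

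$$C\sqrt{rd}\;\mathbb E\|\boldsymbol\Lambda\|_{\rm op}+C\,\mathbb E\Big|\sum_b\epsilon_b\Lambda_b\Big| ,$$

where $\boldsymbol\Lambda$ has entry $\epsilon_{ij}\Lambda_b$ at each position $(i,j)$ of block $b$. The second term is at most $C\beta n$.

Split the rows of $\boldsymbol\Lambda$ by their position within a block. This gives boundedly many matrices with independent centered entries. For such a matrix $\mathbf Y$, Latała (2005) proves

$$\mathbb E\|\mathbf Y\|_{\rm op}\le C\Big[\max_i\Big(\sum_j\mathbb EY_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb EY_{ij}^2\Big)^{1/2}+\Big(\sum_{ij}\mathbb EY_{ij}^4\Big)^{1/4}\Big].$$

Hence $\mathbb E\|\boldsymbol\Lambda\|_{\rm op}\le C\beta\sqrt n$, and the lemma follows. ∎

Applying Lemma A.5 to $f_b=\Lambda_b|z-[z]_\theta|$ gives, simultaneously for all $\mathbf Z\in\mathcal B(q,s)$,

$$\sum_b\Lambda_b|Z_b-[Z_b]_\theta|\le\beta\|\mathbf Z-[\mathbf Z]_\theta\|_1+X,\qquad X\ge0,\quad\mathbb EX\le C\beta d.\tag{3}$$

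### A.2 Proof of Lemma A.1

We round $\mathbf L$ to a finite codebook and apply Lemma A.4. Suppose $\mathbf L$ is a convex combination of codewords, each within $3\sqrt d$ of it. The function $\Gamma(\cdot)+\|\cdot-\mathbf L\|^2$ is convex, and $\sqrt\psi$ is 1-Lipschitz. So one of these codewords $\widetilde{\mathbf L}$ satisfies

$$\Gamma(\mathbf L)\le\Gamma(\widetilde{\mathbf L})+9d,\qquad\psi(\widetilde{\mathbf L})\ge\psi(\mathbf L)/2-9d.\tag{4}$$

**Codebooks for bounded matrices** The unit-norm matrices of rank at most $r$ have an $\varepsilon$-net of size $(9/\varepsilon)^{(n+m+1)r}$ (Candès and Plan, 2011, Lemma 3.1). Hence, for each integer $j\ge0$, the set $\mathcal B(1,2^j)$ has a $\sqrt d$-net $\mathcal N_j$ of matrices of rank at most $r$, of size $e^{C(j+1)d}$.

Let $\mathcal N$ be a $\frac14$-net of the unit-norm matrices of rank at most $2r$. For any $\mathbf Y$, let $\mu$ be the maximum of $\langle\mathbf Y,\cdot\rangle$ over those matrices. A difference of two of them splits into two orthogonal matrices of rank at most $2r$. Therefore $\mu\le\max_{\mathcal N}\langle\mathbf Y,\cdot\rangle+\sqrt2\mu/4$, and so $\mu\le2\max_{\mathcal N}\langle\mathbf Y,\cdot\rangle$. It follows that $\mathcal B(2,1)\subset\operatorname{conv}(2\sqrt d\,\mathcal N)$.

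Thus (4) holds on $\mathcal B(1,2^j)$ with the codebook $\mathcal C_j=\mathcal N_j+2\sqrt d\,\mathcal N$. Its size is at most $e^{Cw_jd}$, where $w_j=j+1$.

**A codebook for all matrices** Let $J=\lceil\sqrt{nm/d}\,\rceil$. For real $a$ and $\ell$, we have $(a-[\ell]_J)^2\le(a-\ell)^2+(|a|-J)_+^2$. Therefore

$$\Gamma(\mathbf L)\le\Gamma([\mathbf L]_J)+\sum_{ij}(|A_{ij}|-J)_+^2 .$$

The sum has expectation at most $15nm/J^4=o(d)$. Also $\psi([\mathbf L]_J)=\psi(\mathbf L)$.

Draw a single uniform $u\in[0,1)$, shared by all entries, and set $\widetilde L_{ij}=J^{-1}\lfloor J[L_{ij}]_J+u\rfloor$. This matrix has mean $[\mathbf L]_J$ and lies within $\sqrt d$ of it, so (4) applies to $[\mathbf L]_J$.

Let $\mathcal C_\infty$ be the set of all outcomes as $\mathbf L$ and $u$ vary. An outcome is determined by the signs of $JL_{ij}+u-z$ for the integers $-J^2<z\le J^2$. These are $2J^2nm$ quadratic polynomials in $u$ and the $d$ entries of the factors. By the Warren–Pollack–Roy bound, $x\ge v\ge2$ quadratics in $v$ variables have at most $(100x/v)^v$ sign patterns (Matoušek, 2002, Theorem 6.2.1). Hence $|\mathcal C_\infty|\le e^{Cw_\infty d}$, where $w_\infty=\log(2+nm/d)$.

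**Union bound** Take a grid of spacing $1/nm$ in $[\tau_0/2,2\tau_0]$. By Lemma A.4 and Markov's inequality,

$$\Gamma_\tau(\widetilde{\mathbf L})\le-4c\,\psi(\widetilde{\mathbf L})+4(C+1)w_jd$$

for all grid points $\tau$, all $j\in\{0,1,\dots,\infty\}$ and all $\widetilde{\mathbf L}\in\mathcal C_j$, except with probability $O(nm)\sum_je^{-w_jd}=o(1)$. The gain $\Gamma_\tau$ is $nm$-Lipschitz in $\tau$, so (2) transfers this bound to $\Gamma$ with additive error $1$. Combining it with (4) for the better of the two codebooks proves the lemma. ∎

### A.3 Proof of Lemma A.2

**Small entries** Fix a block $a=A_b$. For $\|x\|_\infty\le2\theta$ and $|\tau-\tau_0|\le\theta$, its contribution to $\Gamma_\tau-Q$ is

$$\xi(x,\tau)=\varphi_\tau(a)-\varphi_\tau(a-x)-2\langle R_b,x\rangle+\sum_i\delta_ix_i^2 .$$

Let $P$ be the pruned set of $a$ at $\tau_0$, and $P'$ that of $a-x$ at $\tau$. Almost everywhere, $\nabla_x\xi=2(a-x)_{P'}-2a_P+2(\delta_ix_i)_i$ and $|\partial_\tau\xi|\le\mathbf 1\{a\in T_{2\theta}\}$. Outside $T_{2\theta}$ we have $P=P'$. So $\xi$ is Lipschitz with constant

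$$\Lambda_b=C\big(\theta+(1+|a|)\mathbf 1\{a\in T_{2\theta}\}\big),$$

and Cauchy–Schwarz gives $\mathbb E\Lambda_b^4\le C\theta^{1/2}$.

To compute the mean of $\xi$, let $\mu(x)=\mathbb E\varphi_\tau(a-x)$. Differentiating the Gaussian density shows that its third derivatives are uniformly bounded near $0$. It is even in each coordinate, so its gradient and mixed second derivatives vanish at $0$. Gaussian integration by parts gives

$$\partial_i^2\mu(0)=\frac{\mathbb E[a_i\,\partial_i\varphi_\tau(a)]}{h_i}=\frac{2\,\mathbb E[a_i^2\mathbf 1\{i\text{ is pruned}\}]}{h_i}=2\delta_i+O(\theta).$$

Since $\mathbb ER_b=0$, we obtain $|\mathbb E\xi(x,\tau)|\le C\theta|x|^2$.

Choose $q,s\ge1$ with $\mathbf L\in\mathcal B(q,s)$ whp. Apply Lemma A.5 to $f_b=\xi([\ell]_\theta+[z]_\theta,\tau)$. Together with the bound on the mean, it shows that

$$X_\theta=\sup_{\mathbf L',\mathbf Z\in\mathcal B(q,s),\ |\tau-\tau_0|\le\theta}\big|(\Gamma_\tau-Q)([\mathbf L']_\theta+[\mathbf Z]_\theta)\big|$$

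has expectation at most $C\theta^{1/8}d$.

**Large entries** Put $\mathbf F=\mathbf L-[\mathbf L]_\theta$. Flatness gives $\|\mathbf F\|^2=o_P(d)$ and $\|\mathbf F\|_1=o_P(d)$. Adding $\mathbf F$ to the argument $[\mathbf L]_\theta+[\mathbf Z]_\theta$ changes $\Gamma_\tau-Q$ by at most

$$4\sum_b|A_b||F_b|+C(\|\mathbf F\|_1+\|\mathbf F\|^2).$$

Apply (3) with $\Lambda_b=|A_b|\mathbf 1\{|A_b|>1/\zeta\}$. This gives $\sum_b|A_b||F_b|\le(1/\zeta+\beta)\|\mathbf F\|_1+X$, where $\mathbb EX\le C\beta d$ and $\beta\to0$ as $\zeta\to0$. The change is therefore $o_P(d)$, uniformly in $\mathbf Z$ and $\tau$.

Finally, (2) transfers the estimate from $\Gamma_\tau$ to $\Gamma$. Taking $\mathbf Z=\mathbf 0$ and letting $\theta\to0$ gives the last assertion. ∎

### A.4 Proof of Lemma A.3

**(i)** The columns of each of $\mathbf A$ and $\mathbf B$ are i.i.d. By sign symmetry they are centered with covariance $\mathbf H$. A column $x$ consists of independent blocks with bounded fourth moments, so $\operatorname{Var}(x^\top\mathbf Yx)=O(n)$ whenever $\|\mathbf Y\|_{\rm op}\le1$. We use three known results.

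1. If these variances are $o(n^2)$ and the covariance is bounded with limiting spectral law $\nu$, the sample covariance spectrum converges to the Marchenko–Pastur law determined by $(\gamma,\nu)$ (Bai and Zhou, 2008, Theorem 1.1). This applies to both $\mathbf A\mathbf A^\top/m$ and $\mathbf B\mathbf B^\top/m$. Let $\varsigma^2$ be the right endpoint of the support of that law.

2. If $\widehat{\mathbf W}$ has i.i.d. standardized entries with finite fourth moment and $\|\mathbf H\|_{\rm op}\to\max\operatorname{supp}\nu$, then $\sigma_1(\mathbf A)^2/m\to\varsigma^2$ (Bai and Silverstein, 1998). The condition on $\mathbf H$ follows from (A2).

3. Let $\mathbf Y=\sum_b\mathbf Y_b$ be a sum of independent centered symmetric matrices of order $n'$, and let $\mathbf G$ be centered Gaussian with the same covariance. Put $\sigma^2=\|\mathbb E\mathbf Y^2\|_{\rm op}$, $\sigma_*^2=\sup_{|v|=|w|=1}\mathbb E|\langle v,\mathbf Yw\rangle|^2$ and $\bar R^2=\mathbb E\max_b\|\mathbf Y_b\|_{\rm op}^2$. If $\bar R\log^3n'\lesssim\sigma$, the spectrum universality theorem of Brailovskaya and van Handel (2024, unbounded case) gives
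$$\mathbb E\big|\|\mathbf Y\|_{\rm op}-\|\mathbf G\|_{\rm op}\big|\lesssim\sigma_*\sqrt{\log n'}+\bar R^{1/6}\sigma^{5/6}\log n' .$$

Apply the third result to the symmetric dilation of $\mathbf B$, whose Gaussian counterpart is the dilation of $\mathbf A$. Here $\sigma\asymp\sqrt n$, $\sigma_*=O(1)$ and $\bar R=O(\sqrt{\log n})$. Hence $\sigma_1(\mathbf B)=\sigma_1(\mathbf A)+o_P(\sqrt n)$. By the first result, for every $\varepsilon>0$, a positive fraction of the singular values of each matrix exceed $(\varsigma-\varepsilon)\sqrt m$ whp. This proves (i).

**(ii)** Condition on $\mathbf B$, write $P_K(\mathbf B)=\mathbf U_K\boldsymbol\Sigma\mathbf V_K^\top$, and let $\sigma_1=\sigma_1(\mathbf B)$. If $\boldsymbol\Pi_0$ projects onto the range of $\boldsymbol\Omega$, then $\boldsymbol\Pi\mathbf B=\mathbf U_K\boldsymbol\Pi_0\boldsymbol\Sigma\mathbf V_K^\top$. Compare this with

$$\mathbf Y=K^{-1}\mathbf U_K(\boldsymbol\Omega\boldsymbol\Omega^\top-r\mathbf I)\boldsymbol\Sigma\mathbf V_K^\top .$$

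We have $\mathbb E\|\boldsymbol\Pi_0-\boldsymbol\Omega\boldsymbol\Omega^\top/K\|^2=\mathbb E\|\mathbf I_r-\boldsymbol\Omega^\top\boldsymbol\Omega/K\|^2=r(r+1)/K$ and $\|r\mathbf I_K/K\|^2=r^2/K$. Thus $\mathbb E\|\boldsymbol\Pi\mathbf B-\mathbf Y\|^2\le C\sigma_1^2r^2/K$.

Let $u_i$ and $v_j$ be the rows of $\mathbf U_K$ and $\mathbf V_K$. The variable $KY_{ij}$ is a sum of $r$ independent centered variables, each of $L^4$ norm at most $C\sigma_1|u_i||v_j|$. Since $\sum_i|u_i|^4\le K$ and $\sum_j|v_j|^4\le K$,

$$\mathbb E\sum_{ij}Y_{ij}^4\le Cr^2\sigma_1^4/K^2 .$$

By Cauchy–Schwarz, the $d$ largest squared entries of $\boldsymbol\Pi\mathbf B$ have expected sum at most $Cr\sigma_1^2(\sqrt d+r)/K$. The claim follows from $r\le\sqrt d$ and $r\sigma_1^2=O_P(d)$. ∎

## B Proof of Theorem 2

Jensen's inequality and Lemma A.4 give

$$\mathbb E\max_{\mathbf L\in\mathcal C}\Gamma(\mathbf L)\le2\log\sum_{\mathbf L\in\mathcal C}\mathbb Ee^{\Gamma(\mathbf L)/2}\le2\log|\mathcal C| ,$$

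which is (a). Part (b) follows from Lemma A.1, because $nm/d\le n/r$ and $\mathcal G\ge cd$ whp. ∎

## C Proof of Theorem 3

Write $\mathcal R(\mathbf Z)=\mathbf Z-P_{\mathcal S}(\mathbf Z)$ and $\mathbf Y=\mathbf L^{(0)}=\boldsymbol\Pi\mathbf R$. Since $\mathbf R=\sqrt\delta\,\mathbf B$, Lemma A.3 shows that $\mathbf Y$ is flat, that it is spread whp, and that

$$\langle\mathbf R,\mathbf Y\rangle=\|\mathbf Y\|^2=(1+o_P(1))\,r\|\mathbf R\|_{\rm op}^2=(\delta+o_P(1))\mathcal G.\tag{5}$$

Write $\mathbf L\approx c\mathbf Y$ if $\mathbf L$ has rank $O(r)$ and $\|\mathbf L-c\mathbf Y\|=o_P(\sqrt d)$. Such an $\mathbf L$ is flat, so Lemma A.2 gives

$$\Gamma(\mathbf L)=\big(1-(1-\delta c)^2+o_P(1)\big)\mathcal G.\tag{6}$$

Call $\mathbf E$ **negligible** if $\sup_{\mathbf Z\in\mathcal B(1,1)}\langle\mathbf E,\mathbf Z\rangle=o_P(d)$. Splitting an SVD shows that the same then holds over every fixed $\mathcal B(q,s)$. We need two more lemmas.

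**Lemma C.1.** *If $\mathbf L$ is flat, then $\mathcal R(\mathbf A-\mathbf L)=\mathbf R-\delta\mathbf L+\mathbf E$ with $\mathbf E$ negligible.*

**Lemma C.2.** *If $c>0$ is fixed and $\mathbf E$ is negligible, then $P_r(\mathbf R+c\mathbf Y+\mathbf E)\approx(1+c)\mathbf Y$.*

**Part (a)** The gain is $\|P_r(\mathbf R)\|^2=\delta\|P_r(\mathbf B)\|^2=(\delta+o_P(1))\mathcal G$.

**Part (b)** Let $\mathbf M$ be the indicator of the pruned entries. The gain of $\mathbf L$ on the fixed support is $2\langle\mathbf R,\mathbf L\rangle-\|\mathbf M\odot\mathbf L\|^2$. Its maximum over multiples of $\mathbf L$ is $\langle\mathbf R,\mathbf L\rangle^2/\|\mathbf M\odot\mathbf L\|^2$.

Normalize $\|\mathbf L\|^2=d$. Each entry is pruned with probability $p$. By Lemma A.5 with $\Lambda_b=C\theta$, the supremum of $\big|\|\mathbf M\odot[\mathbf L]_\theta\|^2-p\|[\mathbf L]_\theta\|^2\big|$ has expectation at most $C\theta d$. Spread matrices satisfy $\|\mathbf L-[\mathbf L]_\theta\|^2\le\eta d$ for large $n$. Letting $\theta\to0$, we get $\|\mathbf M\odot\mathbf L\|^2=(p+o_P(1))d$ uniformly over spread $\mathbf L$. By (5), the best gain is $(\delta/p+o_P(1))\mathcal G$, attained by a multiple of $\mathbf Y$.

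**Part (c)** We have $\mathbf L^{(t)}=P_r\big(\mathbf L^{(t-1)}+\mathcal R(\mathbf A-\mathbf L^{(t-1)})\big)$. By induction, the two lemmas give $\mathbf L^{(t)}\approx c_t\mathbf Y$, with $c_0=1$ and $c_t=1+(1-\delta)c_{t-1}$. Thus $1-\delta c_{t-1}=(1-\delta)^t$. The gain of $(\mathbf S^{(t)},\mathbf L^{(t-1)})$ is $\Gamma(\mathbf L^{(t-1)})$, so (6) proves the claim.

**Part (d)** Let $\bar{\mathbf L}^{(t)}=\mathbf A-\mathbf D^{(t)}-\mathbf V^{(t)}$, so that $\bar{\mathbf L}^{(0)}=\mathbf 0$. The updates (1) become

$$\bar{\mathbf L}^{(t+1)}=\tfrac12(\bar{\mathbf L}^{(t)}+\mathbf L^{(t)}),\qquad\mathbf V^{(t)}=\mathcal R(\mathbf A-\bar{\mathbf L}^{(t)}),\qquad\mathbf L^{(t+1)}=P_r(\bar{\mathbf L}^{(t+1)}+\mathbf V^{(t)}).$$

Define scalars by $a_0=0$, $c_0=1$, $a_{t+1}=(a_t+c_t)/2$ and $c_{t+1}=1+a_{t+1}-\delta a_t$. With $e_t=1-\delta a_t$ and $e_{-1}=1$, we have

$$c_t-a_t=e_{t-1},\qquad e_{t+1}=e_t-\tfrac\delta2e_{t-1}.$$

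Since $\delta\le1/2$, induction gives $0<e_{t-1}/2\le e_t\le e_{t-1}$, and hence $e_t\le(1-\delta/2)^t$. In particular $a_t$ is strictly increasing, so $a_{t+1}-\delta a_t>0$. The two lemmas now give, by induction, $\bar{\mathbf L}^{(t)}\approx a_t\mathbf Y$ and $\mathbf L^{(t)}\approx c_t\mathbf Y$.

The residual of $(\mathbf D^{(t)},\mathbf L^{(t)})$ is $\mathbf V^{(t)}-(\mathbf L^{(t)}-\bar{\mathbf L}^{(t)})$. Expand its squared norm, using $\|\mathbf V^{(t)}\|^2=\mathcal E_0-\Gamma(\bar{\mathbf L}^{(t)})$, Lemma C.1, (5) and (6). The efficiency is

$$1-e_t^2+\delta e_{t-1}(2e_t-e_{t-1})+o_P(1)\ \ge\ 1-(1-\delta/2)^{2t}+o_P(1).\qquad\blacksquare$$

**The 2:4 constant** Let $f$ and $F$ be the density and distribution function of $|g|$. Integration by parts gives

$$\mu_j:=\mathbb E\max_{i\le j}g_i^2=1+j(j-1)\int_0^\infty xf^2F^{j-2}\,dx .$$

Hence $\mu_3=1+2\sqrt3/\pi$ and $\mu_4=1+8/(\sqrt3\pi)$. The second largest of four squares has mean $4\mu_3-3\mu_4=1$. Therefore $\delta=(3-\mu_4)/4=\frac12-\frac2{\sqrt3\pi}$.

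### C.1 Proof of Lemma C.1

Fix small $\varepsilon,\theta>0$. For $\mathbf Z\in\mathcal B(1,\varepsilon)$, write $\mathbf Z=\mathbf Z'+\mathbf F$ with $\mathbf Z'=[\mathbf Z]_\theta$. Keeping the sparse component unchanged shows that

$$\Gamma(\mathbf L+\mathbf Z')-\Gamma(\mathbf L)\ge2\langle\mathcal R(\mathbf A-\mathbf L),\mathbf Z'\rangle-\|\mathbf Z'\|^2 .$$

Also $Q(\mathbf L+\mathbf Z')-Q(\mathbf L)\le2\langle\mathbf R-\delta\mathbf L,\mathbf Z'\rangle$. Lemma A.2 therefore gives, uniformly in $\mathbf Z$,

$$2\langle\mathbf E,\mathbf Z'\rangle\le\varepsilon^2d+2X_\theta+o_P(d).\tag{7}$$

The remaining part satisfies $\|\mathbf F\|\le\sqrt d$ and $\|\mathbf F\|_1\le d/\theta$. Fix $\zeta>0$ and put

$$\Lambda_b=|A_b|\,\mathbf 1\{A_b\in T_\zeta\text{ or }|A_b|>1/\zeta\}.$$

Its $L^4$ norm $\beta$ tends to $0$ with $\zeta$. In each block, $|E_b|\le|L_b|+|A_b|\mathbf 1\{\text{the pruned set changes}\}$. Consequently

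$$|E_b|\le\sqrt M\zeta+\Lambda_b+(1+\zeta^{-2})|L_b|\,\mathbf 1\{\|L_b\|_\infty>\zeta\}.$$

By flatness, the squares of the last term sum to $o_P(d)$. Cauchy–Schwarz and (3) give, uniformly in $\mathbf Z$,

$$\langle\mathbf E,\mathbf F\rangle\le(\sqrt M\zeta+\beta)d/\theta+X+o_P(d),\qquad\mathbb EX\le C\beta d .$$

Combine this with (7), let $\zeta\to0$, and then let $\theta\to0$. We obtain $\sup_{\mathcal B(1,\varepsilon)}\langle\mathbf E,\mathbf Z\rangle\le\varepsilon^2d/2+o_P(d)$. Dividing by $\varepsilon$ and letting $\varepsilon\to0$ proves the lemma. ∎

### C.2 Proof of Lemma C.2

Let $\mathbf L=P_r(\mathbf R+c\mathbf Y+\mathbf E)$. Then $\|\mathbf L\|$ is the maximum of $\langle\mathbf R+c\mathbf Y+\mathbf E,\mathbf Z\rangle$ over unit-norm $\mathbf Z$ of rank at most $r$, attained at $\mathbf L/\|\mathbf L\|$. Let $\omega$ be the angle between $\mathbf L$ and $\mathbf Y$. Evaluating at $\mathbf Y/\|\mathbf Y\|$ and at the maximizer, and using (5), gives

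$$(1+c-o_P(1))\|\mathbf Y\|\le\|\mathbf L\|\le(1+c\cos\omega+o_P(1))\|\mathbf Y\| .$$

Since $c>0$, we conclude that $\cos\omega\to1$ and $\|\mathbf L\|/\|\mathbf Y\|\to1+c$ in probability. ∎

## D Proofs of the corollaries

**Corollary 4.** Removing $d$ nonzeros raises $\mathcal E_0$ by the squared entries ranked $k-d+1,\dots,k$. These are uniformly $\tau_0+o_P(1)$, because $d=o(nm)$. Theorem 1 with $k-d$ nonzeros then lowers the loss by $(1+o_P(1))r(\sqrt n+\sqrt m)^2$. ∎

**Corollary 5.** Let $\boldsymbol\Pi$ be an independent, uniformly random projector of rank $r$. Take $\mathbf L=\boldsymbol\Pi\mathcal R(\mathbf O\mathbf W)/\delta$ and $\mathbf S=P_{\mathcal S}(\mathbf O\mathbf W-\mathbf L)$. This rule acts on each column separately, and its loss is homogeneous of degree two in that column. Each nonzero column of $\mathbf O\mathbf W$ has a uniform direction. So the expected loss is $\kappa_n\|\mathbf W\|^2$ for a number $\kappa_n$ that does not depend on $\mathbf W$.

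We compute $\kappa_n$ on an $n\times n$ standard Gaussian matrix, for which $\kappa_nn^2=\delta n^2-\mathbb E\Gamma(\mathbf L)$. The projector has the law produced by the subspace step with $K=n$. Hence $\mathbf L$ is flat by Lemma A.3, and $\Gamma(\mathbf L)=Q(\mathbf L)+o_P(d)$.

Here $Q(\mathbf L)=\|\boldsymbol\Pi\mathbf B\|^2$ has mean $rn$. Its second moment is $O(d^2)$, because $\mathbb E|\boldsymbol\Pi x|^4\le3(r/n)^2|x|^4$ for fixed $x$. Also $\Gamma(\mathbf L)\ge2\langle\mathbf R,\mathbf L\rangle-\|\mathbf L\|^2\ge-Q(\mathbf L)/\delta$. Thus $(Q(\mathbf L)-\Gamma(\mathbf L))_+/d$ is uniformly integrable, and $\mathbb E\Gamma(\mathbf L)\ge(1-o(1))rn$. ∎

**Corollary 6.** Adding $\mathbf C$ cannot lower any loss, so Theorem 1 gives the lower bound.

For the upper bound, run the amplified SVD with rank $r-\operatorname{rank}(\mathbf C)$. By Lemma A.3, its gain is still $(1+o_P(1))\mathcal G$. Let $\mathbf F=\mathbf H^{1/2}(\widehat{\mathbf W}-\mathbf S^\star-\mathbf L^\star)$, and let $\boldsymbol\Pi'$ project onto the range of $\mathbf H^{-1/2}\mathbf C\mathbf H^{-1/2}$. Add $\mathbf H^{-1/2}\boldsymbol\Pi'\mathbf F$ to $\mathbf L^\star$. The resulting matrix has rank at most $r$, and the loss under $\mathbf H+\mathbf C$ equals $\|(\mathbf I-\boldsymbol\Pi')\mathbf F\|^2\le\|\mathbf F\|^2$. ∎
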